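# Gradient Variance Minimization Changes the Convergence Exponent of Rejection Sampling Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient variance minimization (GVM) divides a rollout budget among prompts according to their acceptance rates and gradient norms. Its convergence guarantees are stated in terms of the variance accumulated during training. Since sampling noise moves the model, and the model determines the later noise, minimizing the variance of each step need not minimize this sum. We determine its growth for separable log-linear policies trained at a constant step size.

Suppose that features have a regular density and that prompts have several correct rationales. Then every allocation based on acceptance rates alone, including the uniform one, accumulates variance $\Theta(T^{2/3})$ in $T$ steps and has average gradient norm $\Theta(T^{-2/3})$. For GVM these quantities are $\Theta(T^{1/2})$ and $\Theta(T^{-3/4})$, and no allocation attains a better order. On a finite prompt set the separation disappears. The accumulated variance is then $O(\ln^2T)$ under every allocation, and its leading constant can be independent of both the allocation and the budget.

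## 1 Introduction

We study the training of a chain-of-thought reasoner from a binary verifier. Given a prompt $x$, the model samples a rationale $y$, which is accepted if its final answer is correct. Rejection sampling fine-tuning (Dong et al., 2023; Singh et al., 2023) repeats two steps:

1. `E-step`: sample rationales from the current model and keep the accepted ones.
2. `M-step`: increase the likelihood of the rationales that were kept.

Yao et al. (2025) allocate the rollouts of the E-step so as to minimize a bound on the variance of the next gradient. Their rule, GVM, gives a prompt a budget roughly proportional to $G/\sqrt p$. Here $p$ is the acceptance rate and $G$ is the gradient norm of an accepted rationale. Their convergence bounds depend on the allocation through the *accumulated variance* $\Omega_T$, the sum of the gradient variances over $T$ steps.

Their analysis does not evaluate $\Omega_T$, and a comparison at a fixed model cannot do so. Noise shifts probability between equally correct rationales and makes the policy more deterministic, which lowers later variance. A rule that suppresses noise also slows this process. We therefore ask:

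> How fast does the accumulated variance grow, and does minimizing the variance at each step improve the rate of convergence?

We answer both questions for separable log-linear policies.

| Prompt distribution | Allocation | $\Omega_T$ | Average gradient norm |
|---|---|---|---|
| Regular density | Uniform, or any function of $p$ | $\Theta(T^{2/3})$ | $\Theta(T^{-2/3})$ |
| Regular density | GVM | $\Theta(T^{1/2})$ | $\Theta(T^{-3/4})$ |
| Finite support | Any | $O(\ln^2T)$ | $O(T^{-1}\ln T)$ |

Our contributions are the following.

1. We show that the root mean square norm of the parameter is $\eta\sqrt{\Omega_T}+O(\ln T)$, where $\eta$ is the step size. This determines how past noise affects future variance.
2. We prove the first two rows on every regular instance, for every initialization, budget and constant step size. GVM has the best possible order, even among rules that plan ahead, and its factor $G$ is essential. We also obtain a polynomial separation in the error rate.
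3. We prove the last row. We give an instance on which neither a better allocation nor a larger budget changes the leading term of $\Omega_T$.

### 1.1 Related Work

**Rollout allocation and importance sampling.** Sampling in proportion to gradient norms is classical (Zhao and Zhang, 2015), and its usual analysis improves the variance coefficient in a convergence bound. Work after GVM develops adaptive allocations from pass rates or variance estimates (Xiong et al., 2025; Nguyen et al., 2026; Hu et al., 2026). Ge et al. (2026) obtain bounds of the same order, with different coefficients, for REINFORCE and an importance-sampled GRPO. We know of no earlier proof that an unbiased rollout allocation changes the convergence exponent. Example selection does change rates in active learning (Balcan et al., 2007), where examples near a decision boundary are the informative ones. Our separation comes from ties between two *correct* responses.

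**Log-linear policies with a margin.** Lin et al. (2025) prove convergence of softmax policy gradient at any constant step size, for a bandit with distinct rewards and suitable features. Mousavi-Hosseini and Erdogdu (2026) obtain $\tilde O(1/T)$ guarantees without a baseline, on prompts covered by the base model, when the correct response is unique. Both settings exclude the multiplicity that produces our rates. We control the sum of gradient norms by the perceptron argument of Novikoff (1962), as Wu et al. (2024) do for logistic regression. Our result for finite prompt sets uses a variant of the boundedness theorems of Block and Levin (1970) and Meshulam (1996).

**Growth of the parameter norm.** Yaida (2019) relates gradient noise to increments of the squared norm. In supervised softmax training, a boundary layer of mass $1/\|\theta\|$ leads to norm growth of order $T^{1/3}$ (Liu et al., 2026; Kühn et al., 2026). Lee et al. (2026) describe how noise can drive this growth. The same balance underlies our rate for uniform allocation. We add its dependence on the allocation, with upper and lower bounds for the stochastic iteration itself.

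## 2 Problem Formulation

Prompts are drawn from $d_0$, and each has $K$ possible rationales. The policy is
$$\pi_\theta(y\mid x)\propto\exp\langle\theta,\phi(x,y)\rangle,\qquad \theta\in\mathbb R^d,$$
with features scaled so that $\|\phi(x,y)-\phi(x,y')\|\le1$. The correct rationales form a nonempty proper subset $\mathcal A_x$. Suppressing $x$ and $\theta$, we write
$$p=\pi(\mathcal A_x),\qquad Q=\pi(\cdot\mid\mathcal A_x),\qquad s(y)=\nabla\ln\pi(y)=\phi(y)-\mathbb E_\pi\phi,\qquad G^2=\mathbb E_Q\|s\|^2 .$$
Thus $Q$ is the posterior of the E-step.

Fix $\alpha>0$ and let $w=(p^2+\alpha)^{-1/2}$. We minimize the smoothed negative log-likelihood
$$\mathcal L(\theta)=-\mathbb E_x\ln\big(p+\sqrt{p^2+\alpha}\big),\qquad b(\theta):=-\nabla\mathcal L(\theta)=\mathbb E_x[w\nabla p].$$

**The algorithm.** Fix a budget $N$, a step size $\eta$, and a floor $\lambda\in(0,1)$. Step $t$ proceeds as follows.

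1. Choose an allocation $\rho_t(x)\ge\lambda$ with $\mathbb E_x\rho_t=1$.
2. `E-step`: draw $x_1,\dots,x_N$ independently from $\rho_t\,d_0$, and draw $y_j\sim\pi_{\theta_t}(\cdot\mid x_j)$.
3. `M-step`: set $\theta_{t+1}=\theta_t+\eta g_t$, where
$$g_t=\frac1N\sum_{j=1}^N\frac{w(x_j)}{\rho_t(x_j)}\,\mathbf 1\{y_j\in\mathcal A_{x_j}\}\,s(y_j).$$

An *allocation rule* may use the entire past, the horizon and the instance. It is *difficulty-based* if $\rho_t$ depends on $x$ only through its current acceptance rate, by a function that may itself depend on the past.

Let $\mathbb E_t$ denote expectation given the past and $\rho_t$. Then $\mathbb E_tg_t=b(\theta_t)$, and the second moment of a single rollout's contribution is
$$V_t=\mathbb E_x\frac{w^2pG^2}{\rho_t}=\mathbb E_x\Big[\frac1{1+\alpha/p^2}\cdot\frac{G^2}{p\rho_t}\Big].$$
This is the penalized objective of Yao et al. (2025), with the exponent $\beta=2$ used in their experiments. *GVM* is its minimizer, mixed with the floor:
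$$\rho_t=\lambda+(1-\lambda)\frac{w\sqrt p\,G}{S},\qquad S=\mathbb E_x[w\sqrt p\,G].$$
The Cauchy–Schwarz inequality and direct substitution give
$$V_t\ge S^2\ \text{ for every rule},\qquad V_t\le \frac{S^2}{1-\lambda}\ \text{ for GVM}.\tag{1}$$

**Relation to the original estimator.** We take one M-step per E-step and make three changes. Rollout counts are random, so that $d_0$ can be a population. The weight $1/p$ is smoothed to $w$, so that the penalized objective is the true second moment. The floor, a defensive mixture in the sense of Hesterberg (1995), keeps the steps bounded. As in the original closed-form allocation, $p$ and $G$ are treated as known.

**Assumption 1 (Margin).** There are a unit vector $u$ and $\gamma>0$ such that $\langle u,\phi(x,y)-\phi(x,y')\rangle\ge\gamma$ whenever $y\in\mathcal A_x$ and $y'\notin\mathcal A_x$.

**Assumption 2 (Regular density).** We have $d\ge2$, and each prompt has $K_+\ge2$ correct and $K_-\ge1$ incorrect rationales. Their features have a joint density on $\mathcal C_+^{K_+}\times\mathcal C_-^{K_-}$ that is bounded above and away from zero. The sets $\mathcal C_\pm$ are disjoint, compact and convex, with nonempty interiors.

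Assumption 2 implies Assumption 1. We fix the corresponding $u$ at the start of Appendix B.

### 2.1 Notation

The accumulated variance and the accumulated gradient norm are
$$\Omega_T=\sum_{t<T}\mathbb E\|g_t-b(\theta_t)\|^2,\qquad \Gamma_T=\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|.$$
We also write
$$R=\|\theta\|,\qquad Z=\langle u,\theta\rangle,\qquad \ell=\ln\frac p{1-p},\qquad m=\mathbb E_x[wp(1-p)],\qquad \varepsilon=\mathbb E_x[1-p].$$
A subscript $t$ means evaluation at $\theta_t$. The second moment $\sigma_t^2=\mathbb E_t\|g_t\|^2$ lies between $V_t/N$ and $V_t$. Fix any $\bar\eta\ge\eta$. Every step has length at most $B=\bar\eta/(\lambda\sqrt\alpha)$.

Positive constants $c,C$, including those implicit in $\asymp$, may depend on the instance and on $\theta_0,N,\alpha,\lambda,\eta,\bar\eta$. They never depend on $T$ or on the allocation rule.

## 3 Accumulated Variance under Dynamic Sample Allocation

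### 3.1 Accumulated Variance and the Parameter Norm

We first show that the mean update points along $u$ and does little to the norm.

**Lemma 1 (Direction of the mean update).** Under Assumption 1, for all $\theta$ and all $L\ge0$,
$$\gamma m\le\langle u,b\rangle\le\|b\|\le m,\qquad |\langle\theta,b\rangle|\le(L+\ln K)\,m+\alpha^{-1/2}e^{-L/2}.$$

*Proof.* Let $\bar Q$ be the policy conditioned on rejection. Differentiating $p$ gives
$$b=\mathbb E_x\big[wp(1-p)(\mathbb E_Q\phi-\mathbb E_{\bar Q}\phi)\big],\tag{2}$$
which proves the first claim. With $\mathcal H$ denoting entropy,
$$\langle\theta,\mathbb E_Q\phi-\mathbb E_{\bar Q}\phi\rangle=\mathbb E_Q\ln\pi-\mathbb E_{\bar Q}\ln\pi=\ell-\mathcal H(Q)+\mathcal H(\bar Q).$$
The entropies differ by at most $\ln K$. When $|\ell|>L$, we have $p(1-p)|\ell|\le|\ell|e^{-|\ell|}\le e^{-L/2}$. Splitting the expectation at $|\ell|=L$ proves the second claim. ∎

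Any growth of the norm beyond $\ln T$ must therefore come from noise.

**Proposition 1 (The norm records the variance).** Under Assumption 1, every rule satisfies, for $T\ge3$,
$$\Big|\big(\mathbb E\|\theta_T\|^2\big)^{1/2}-\eta\sqrt{\Omega_T}\Big|\le C\ln T,\qquad \Gamma_T\le C\big(\sqrt{\Omega_T}+\ln T\big).$$

This suggests the rates through the following heuristic. At norm $R$, a fraction of order $1/R$ of the prompts have two correct rationales nearly tied. Uniform sampling has variance of order $1/R$. GVM concentrates on these prompts and has variance of order $1/R^2$. Solving $\mathrm dR^2/\mathrm dt\asymp R^{-1}$ and $\mathrm dR^2/\mathrm dt\asymp R^{-2}$ gives $R\asymp T^{1/3}$ and $R\asymp T^{1/4}$.

### 3.2 Theoretical Results

**Theorem 1 (Exact rates with a regular density).** Under Assumption 2, the following hold for all sufficiently large $T$.

1. Every difficulty-based rule has $\Omega_T\asymp T^{2/3}$ and $\Gamma_T/T\asymp T^{-2/3}$.
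2. GVM has $\Omega_T\asymp T^{1/2}$ and $\Gamma_T/T\asymp T^{-3/4}$.
3. Every rule has $\Omega_T\ge cT^{1/2}$ and $\Gamma_T/T\ge cT^{-3/4}$.

The lower bounds on $\Gamma_T$ hold uniformly over $\eta\in(0,\bar\eta]$.

An average gradient norm of $\epsilon$ thus costs $\Theta(\epsilon^{-4/3})$ rollouts with GVM and $\Theta(\epsilon^{-3/2})$ with a difficulty-based rule. Tuning the constant step size in $(0,\bar\eta]$ to the horizon does not close the gap.

The allocations also differ in their average error rate $\bar\varepsilon_T=\frac1T\sum_{t<T}\varepsilon_t$.

**Theorem 2 (Separation in the error rate).** Suppose that Assumption 2 holds and that $\mathcal C_\pm$ are balls. Fix $\eta$, and put $a=(K_++1)(d+1)/2$.

1. Under GVM, $T^{1/2}\bar\varepsilon_T$ is bounded in probability.
2. Under every difficulty-based rule, $\mathbb P\big(\bar\varepsilon_T\ge cT^{-a/(3a-3)}\big)\ge c$ for all large $T$.

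The exponent $a/(3a-3)$ is at most $3/7$, and it tends to $1/3$ as $d$ grows.

With finitely many prompts, a parameter of logarithmic norm can break all ties that matter. The behavior is then different.

**Theorem 3 (Rates with finitely many prompts).** Suppose that Assumption 1 holds and that $d_0$ has finite support. Then every rule has
$$\Omega_T\le C\ln^2T,\qquad \Gamma_T\le C\ln T\qquad(T\ge3).$$
Moreover, for each $n$ there is such an instance with $n$ prompts on which, for every rule and every fixed $N,\eta,\theta_0$,
$$\Omega_T=\big(4n/\eta^2+o(1)\big)\ln^2T .$$

Appendix A proves these results, using the technical lemmas of Appendix B.

**Why the gradient norm is needed.** A prompt with two tied correct rationales and a prompt with one dominant correct rationale can have exactly the same acceptance rate. A difficulty-based rule cannot distinguish them, whereas $G$ does.

**Why this noise is harmful.** Exchanging two correct rationales does not hurt the prompt on which it happens. However, the parameter is shared, and the noise pushes it toward the boundary of the cone of parameters that separate correct from incorrect rationales. The mean update must keep pushing it back. Our lower bound measures the total amount of this correction.

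**Comparison with a baseline.** The proof of Proposition 1 uses only unbiasedness and finite variance. If the acceptance indicator in $g_t$ is centered at $p$, then $\sigma_t^2\le Cm_t$. Hence $\Omega_T\le C\Gamma_T$, and so $\Gamma_T=O(\ln T)$. The same holds without centering if the correct rationale is unique, since then $G\le1-p$. The power laws therefore require both several correct rationales and training on accepted samples only. GVM recovers part of the gap to methods that also train on rejected samples.

## 4 Conclusion and Discussion

For log-linear policies with a regular feature density, minimizing the variance at each step is optimal over the whole run, up to a constant factor. It improves the convergence exponent, and acceptance rates alone cannot give this improvement. On a finite prompt set, even the leading constant of the accumulated variance may be unaffected by the allocation.

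We have not counted the cost of estimating $p$ and $G$. Our constants depend on the feature geometry, and we do not claim that the error exponents in Theorem 2 are sharp. The analysis does not cover decaying step sizes, several M-steps per E-step, or learned features.

## References

- Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active learning. *COLT*.
- Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 26.
- Dong, H. et al. (2023). RAFT: Reward ranked finetuning for generative foundation model alignment. *TMLR*.
- Ge, C., Yin, C. H., Liang, H., and Zhang, J. (2026). Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135.
- Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37.
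- Hu, H., Zhao, X., Xu, X., and Jacoby, N. (2026). DUET: Optimize token-budget allocation for reinforcement learning with verifiable rewards. arXiv:2605.08441.
- Kühn, M., Thelge, Y., and Rosenow, B. (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- Lee, H., Basil, M., Liu, Y., and Gore, J. (2026). Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.
- Lin, M. Q. et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.
- Liu, Y., Liu, Z., Pehlevan, C., and Gore, J. (2026). Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
- Meshulam, R. (1996). On products of projections. *Discrete Mathematics*, 154.
- Mousavi-Hosseini, A. and Erdogdu, M. A. (2026). Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
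- Nguyen, H. T. et al. (2026). Adaptive rollout allocation for online reinforcement learning with verifiable rewards. arXiv:2602.01601.
- Novikoff, A. B. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Singh, A. et al. (2023). Beyond human data: Scaling self-training for problem-solving with language models. arXiv:2312.06585.
- Wu, J., Bartlett, P., Telgarsky, M., and Yu, B. (2024). Large stepsize gradient descent for logistic loss. *COLT*.
- Xiong, W. et al. (2025). Reinforce-Ada: An adaptive sampling framework under non-linear RL objectives. arXiv:2510.04996.
- Yaida, S. (2019). Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*.
- Yao, J., Hao, Y., Zhang, H., Dong, H., Xiong, W., Jiang, N., and Zhang, T. (2025). Optimizing chain-of-thought reasoners via gradient variance minimization in rejection sampling and RL. arXiv:2505.02391.
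- Zhao, P. and Zhang, T. (2015). Stochastic optimization with importance sampling for regularized loss minimization. *ICML*.

## A Missing Proofs

### Proof of Proposition 1

Let $r=(\mathbb ER_T^2)^{1/2}$. By Lemma 1,
$$\eta\gamma\,\Gamma_T\le\eta\gamma\sum_{t<T}\mathbb Em_t\le\mathbb EZ_T-Z_0\le r+R_0.\tag{3}$$
Expanding the squared norm at each step gives
$$r^2-R_0^2=\eta^2\Omega_T+\sum_{t<T}\mathbb E\big[2\eta\langle\theta_t,b_t\rangle+\eta^2\|b_t\|^2\big].$$
Apply Lemma 1 with $L=2\ln T$, the bound $\|b\|^2\le Cm$, and (3). We obtain
$$|r^2-\eta^2\Omega_T|\le C(1+r)\ln T.$$
If $r\ge1$, divide by $r+\eta\sqrt{\Omega_T}$. If $r<1$, both $r$ and $\eta\sqrt{\Omega_T}$ are at most $C\sqrt{\ln T}$. This proves the first claim, and (3) gives the second. ∎

### Proof of Theorem 1

**Upper bounds.** By Lemma 2(a) and (1), we have $\sigma_t^2\le C(1+R_t)^{2-q}$, with $q=3$ for every rule and $q=4$ for GVM. Define
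$$F(\theta)=R^q-\tfrac12ZR^{q-1}\ \ge\ \tfrac12R^q .$$
This function is homogeneous of degree $q\ge3$ and smooth away from the origin. Hence it is twice continuously differentiable, with $\|\nabla^2F\|\le CR^{q-2}$. Moreover,
$$\langle\nabla F,b\rangle=\Big(q-\frac{(q-1)Z}{2R}\Big)R^{q-2}\langle\theta,b\rangle-\frac12R^{q-1}\langle u,b\rangle .$$
The first coefficient has absolute value at most $6$. Lemma 1 with $L=\gamma R/48$ gives
$$\langle\nabla F,b\rangle\le C-\tfrac\gamma4R^{q-1}m$$
when $\gamma R\ge48\ln K$. For smaller $R$, the same bound holds after enlarging $C$.

The conditional expectation of the Taylor remainder is at most $C(R_t+B)^{q-2}\sigma_t^2\le C$. Summing over $t$ yields
$$\mathbb ER_T^q+\sum_{t<T}\mathbb E[R_t^{q-1}m_t]\le CT.\tag{4}$$
Proposition 1 now gives $\Omega_T\le CT^{2/q}$ and $\Gamma_T\le CT^{1/q}$.

**Lower bounds.** Until the last sentence of the proof, constants are uniform in $\eta\le\bar\eta$. Take $M$ from Lemma 3(b). By Lemma 2(c),
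$$\sigma_t^2\ge c(1+R_t)^{2-q}\quad\text{when }Z_t\ge-M,\tag{5}$$
with $q=4$ for every rule and $q=3$ for difficulty-based rules.

We first bound the norm in terms of $\Gamma_T$. Let $\Psi=\max(|Z|,\kappa R)$, with $\kappa$ as in Appendix B. This function is 1-Lipschitz, and there are two cases.

- If $|Z_t|>\kappa R_t+2B$, then $\Psi$ is linear on the ball of radius $B$ about $\theta_t$. Its expected increment is at most $\eta\|b_t\|$.
- Otherwise, Lemma 2(a,b) bounds its expected increment by $\eta\mathbb E_t\|g_t\|\le C\eta/(1+R_t)\le C\eta m_t\le C\eta\|b_t\|$.

Thus $\mathbb ER_t\le C_1(1+\eta\Gamma_T)$ for all $t\le T$, where we may take $C_1\ge1$. Set $r=4C_1(1+\eta\Gamma_T)$. Markov's inequality and Lemma 3(b) give
$$\mathbb P(R_t\le r,\ Z_t\ge-M)\ge\tfrac12\qquad(t\le T).\tag{6}$$

Next let $\Phi=(r^2+R^2)^{1/2}$. It is convex and 1-Lipschitz, and $\nabla^2\Phi\succeq(c/r)I$ on $\{R\le r+B\}$. Taylor's formula, (5) and (6) give
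$$2r\ \ge\ \mathbb E\Phi(\theta_T)-\Phi(\theta_0)\ \ge\ -\eta\Gamma_T+c\,\eta^2T\,r^{1-q}.$$
Since $\eta\Gamma_T\le r$, it follows that $r^q\ge c\eta^2T$.

If $\eta\Gamma_T\ge1$, this gives $\Gamma_T^q\ge c\eta^{2-q}T\ge cT$. If $\eta\Gamma_T<1$, then $r\le8C_1$. Since $\|b\|\ge\gamma m$ is bounded below on bounded sets, (6) then gives $\Gamma_T\ge cT$. In both cases $\Gamma_T\ge cT^{1/q}$.

For fixed $\eta$, Proposition 1 finally gives $\Omega_T\ge cT^{2/q}$ for large $T$. ∎

### Proof of Theorem 2

Take $u$ along the difference of the centers of the two balls. We first prove that, for $R\ge1$,
$$Rm\le C\varepsilon^{1-1/a},\qquad\text{and}\qquad \varepsilon\le CRm\ \text{ if }Z\ge0.\tag{7}$$
At the cost of constant factors, we may take the features to be independent and uniform on their balls.

Write the largest correct logit minus the largest incorrect logit as $R(X+z)$, where $z$ is the projection of the difference of the centers onto $\theta/R$. Then $|\ell-R(X+z)|\le\ln K$, and $z$ has the sign of $Z$.

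By rotational symmetry, the distribution function $H$ of $X$ does not depend on $\theta$. Its density $H'$ is continuous, and is positive exactly on $(-r_0,r_0)$, where $r_0$ is the sum of the radii.

The projection of a uniform point in a ball has density of order $h^{(d-1)/2}$ at distance $h$ from an endpoint. So the largest correct projection has density of order $h^{K_+(d+1)/2-1}$ near its lower endpoint. The largest incorrect projection has density of order $h^{(d-1)/2}$ near its upper endpoint. Convolution gives $H'(-r_0+h)\asymp h^{a-1}$ for small $h>0$. Therefore
$$H'\le CH^{1-1/a}\ \text{ on }\mathbb R,\qquad H\le CH'\ \text{ on }(-\infty,r_0/2].$$

Let $\xi$ be a standard logistic variable and $Y=\xi/R-z$. Then
$$\varepsilon\asymp\mathbb EH(Y),\qquad Rm\asymp\mathbb EH'(Y).$$
Jensen's inequality gives the first part of (7). If $z\ge0$, the exponential tail of $\xi$ gives
$$\mathbb P(Y>r_0/2)\le C\,\mathbb P(0\le Y\le r_0/2)\le C\,\mathbb EH'(Y).$$
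Together with $H\le CH'$ on $(-\infty,r_0/2]$, this gives the second part.

**GVM.** For $R\le1$ we have $\varepsilon\le Cm$, because $m$ is bounded below there. Hence (7), Hölder's inequality, (3) and (4) give
$$\sum_{t<T}\mathbb E[\varepsilon_t\mathbf 1\{Z_t\ge0\}]\le C\Big(\sum_{t<T}\mathbb E[(1+R_t)^3m_t]\Big)^{1/3}\Big(\sum_{t<T}\mathbb Em_t\Big)^{2/3}\le CT^{1/3}T^{1/6}.$$
Letting $A\to\infty$ in Lemma 3(a) shows that, almost surely, $Z_t<0$ for only finitely many $t$. This proves the first claim.

**Difficulty-based rules.** Let $\mathcal M=\sum_{t<T}m_t$. Theorem 1 gives $\mathbb E\mathcal M\ge cT^{1/3}$. Also,
$$\eta\gamma\mathcal M\le Z_T-Z_0-\eta\sum_{t<T}\langle u,g_t-b_t\rangle,$$
so $\mathbb E\mathcal M^2\le C(1+\mathbb ER_T^2+\Omega_T)\le CT^{2/3}$. By the Paley–Zygmund inequality, $\mathbb P(\mathcal M\ge c_1T^{1/3})\ge c_1$ for some $c_1>0$.

Apply Lemma 3(a) with $3/A^2\le c_1/4$ and $h=c_2T^{1/3}$. For small enough $c_2$ and large $T$, Markov's inequality gives
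$$\mathbb P\Big(\sum_{t<\tau}m_t>\tfrac12c_1T^{1/3}\Big)\le c_1/4.$$
So, with probability at least $c_1/2$, we have both $\sum_{\tau\le t<T}m_t\ge\frac12c_1T^{1/3}$ and $R_t>h$ for all $t\ge\tau$. On this event, (7) and concavity give
$$cT^{2/3}\le\sum_{t<T}\varepsilon_t^{1-1/a}\le T\,\bar\varepsilon_T^{\,1-1/a}.$$
This proves the second claim. ∎

### Proof of Theorem 3

**Upper bound.** Except with probability $NKT^{-2}$, every rationale sampled before time $T$ has probability at least $T^{-3}$ under the policy that generated it. We work on this event. Each step has the form
$$\sum_jc_j\sum_{y'}\pi(y'\mid x_j)\big(\phi(x_j,y_j)-\phi(x_j,y')\big),\qquad c_j\ge0,\quad\sum_jc_j\le B.$$
Delete the terms with $\pi(y'\mid x_j)<T^{-3}$, and let $z_t$ be $\theta_0$ plus the sum of the first $t$ modified steps. Then $\|z_t-\theta_t\|\le BKT^{-2}$ for $t\le T$.

Each remaining feature difference $v$ satisfies $|\langle v,\theta_t\rangle|\le3\ln T$, since this inner product is the logarithm of a ratio of two probabilities in $[T^{-3},1]$. There are finitely many feature differences. Lemma 4 with $L=3\ln T+BK$ therefore gives $R_T\le C\ln T$.

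Off the event, $R_T\le R_0+BT$. Hence $\mathbb ER_T^2\le C\ln^2T$, and Proposition 1 gives both bounds.

**The instance.** Let $d_0$ be uniform on $\{1,\dots,n\}$, and let $e_0,\dots,e_n$ be orthonormal. A rationale is a pair $(y^1,y^2)\in\{0,1\}^2$, and it is correct when $y^2=1$. Set
$$\phi(i,y)=\tfrac12(y^1e_i+y^2e_0).$$
Assumption 1 holds with $u=e_0$, and the two bits are independent under every policy.

The $e_0$-coordinate of an accepted score is $(1-p)/2$. Hence $p$ never decreases, and this coordinate contributes at most $C\sum_{t<T}\mathbb Em_t=O(\ln T)$ to $\Omega_T$.

For $i\ge1$, the coordinate $\zeta_t=\langle e_i,\theta_t\rangle$ is a martingale. It contributes exactly $(\mathbb E\zeta_T^2-\zeta_0^2)/\eta^2$ to $\Omega_T$. When $\zeta_t\ge2\ln T$, one step increases it by at most $B/T$, and the symmetric statement holds below $-2\ln T$. Therefore $|\zeta_T|\le2\ln T+C$ surely.

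Since $\rho_t\le n$ and $p$ is bounded below, the conditional variance of the increment is at least $ce^{-|\zeta_t|/2}$. As $\mathbb E|\zeta_t|$ is nondecreasing, Jensen's inequality gives
$$cTe^{-\mathbb E|\zeta_T|/2}\le c\sum_{t<T}\mathbb Ee^{-|\zeta_t|/2}\le\mathbb E\zeta_T^2\le C\ln^2T.$$
Thus $\mathbb E|\zeta_T|\ge2\ln T-4\ln\ln T-C$, and $\mathbb E\zeta_T^2=(4+o(1))\ln^2T$. Summing over $i$ completes the proof. ∎

## B Technical Lemmas

Lemmas 2 and 3 use Assumption 2, and their constants are uniform in $\eta\le\bar\eta$.

Let $\mathcal D=\mathcal C_+-\mathcal C_-$. The point of least norm in $\mathcal D$ has positive inner product with every point of $\mathcal D$. By compactness, so does a nearby interior point. We take $u$ to be the direction of any interior point with this property. Assumption 1 then holds.

For a unit vector $\omega$, put $\mu(\omega)=\min_{v\in\mathcal D}\langle\omega,v\rangle$. Call $\omega$ *mixed* if $\mu(\omega)<0$ and $\mu(-\omega)<0$. The mixed directions form an open set, which contains all directions orthogonal to $u$.

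Fix $\kappa\in(0,1/2)$ such that $|\langle u,\omega\rangle|\le2\kappa$ implies that $\omega$ is mixed. Then $\mu(-\omega)<0$ whenever $\langle u,\omega\rangle\ge-2\kappa$.

**Lemma 2 (Estimates at a fixed parameter).** Fix $M\ge0$ and $\delta>0$. The following hold at every step, for every allocation.

(a) Each of $S$, $V_t$, $\mathbb E_t\|g_t\|$, $\mathbb E_t\langle\theta,g_t\rangle^2$ and $|\langle\theta,b\rangle|$ is at most $C/(1+R)$.

(b) If $|Z|\le\kappa R+M$, then $m\ge c_M/(1+R)$.

(c) If $Z\ge-M$, then $V_t\ge c_M/(1+R)^2$. For difficulty-based allocations, $V_t\ge c_M/(1+R)$.

(d) If $Z$ exceeds a constant depending on $\delta$, then $\langle\theta,b\rangle\ge-\delta Z\langle u,b\rangle$.

*Proof.* Write $\theta=R\omega$.

**(a)** Let $\Delta$ be the gap between the two largest logits. For $y\ne y'$, the variable $\langle\omega,\phi(y)-\phi(y')\rangle$ has a density bounded uniformly in $\omega$. Summing over pairs gives $\mathbb E_xe^{-\Delta/4}\le C/(1+R)$.

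Bound each variance by the second moment about the feature with the largest logit. This gives
$$pG^2\le\mathbb E_\pi\|s\|^2\le Ke^{-\Delta},\qquad \mathbb E_\pi\langle\theta,s\rangle^2\le K\sup_{h\ge\Delta}h^2e^{-h}\le Ce^{-\Delta/2}.$$
Since $w$ and $1/\rho_t$ are bounded, Jensen's inequality bounds all five quantities by $C\,\mathbb E_xe^{-\Delta/4}$.

**An averaging inequality.** Claims (b) and (c) hold for bounded $R$, because $m$ is then bounded below and $V_t\ge\|b\|^2\ge\gamma^2m^2$. By compactness, it suffices to treat large $R$ and directions $\omega$ near a fixed $\omega_0$.

Choose interior points $o_\pm\in\mathcal C_\pm$, and $r>0$ such that the balls of radius $6r$ about them lie in $\mathcal C_\pm$. Put $z_0=\langle\omega_0,o_+-o_-\rangle$ and $I=[z_0-r,z_0+r]$. Suppose that $\|\omega-\omega_0\|\le r$ and that $R$ is large.

If all features lie within $r$ of their respective points $o_\pm$, then $|\ell/R-z_0|\le3r+(\ln K)/R\le4r$. Now translate all incorrect features by $-h\omega$, with $|h|\le5r$. This preserves Lebesgue measure, stays in the support, and adds $h$ to $\ell/R$. Averaging over $h$ gives
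$$\mathbb E_x\big[\mathbf 1_{\mathcal T}\,f(\ell/R)\big]\ge c\,\mathrm{vol}(\mathcal T)\int_If(z)\,\mathrm dz.\tag{8}$$
Here $f\ge0$ is arbitrary, and $\mathcal T$ is any measurable set of configurations of correct features within distance $r$ of $o_+$.

**(b)** If $\omega_0$ is mixed, we can choose $o_\pm$ with $z_0=0$. Apply (8) to the full set of such configurations, with $f(z)=e^{-R|z|}$. Since $p(1-p)\ge e^{-|\ell|}/4$, we obtain
$$m\ge c/(1+R)\quad\text{uniformly over any compact set of mixed directions.}\tag{9}$$
For large $R$, the hypothesis of (b) implies $|\langle u,\omega\rangle|\le2\kappa$. This proves (b).

**(c)** We may assume $\langle u,\omega_0\rangle\ge-2\kappa$, so we can arrange that $z_0>r$. Then $p\ge1/2$ whenever $\ell/R\in I$.

Since $d\ge2$, there is a unit vector $\omega'\perp\omega$. Let $\mathcal T$ consist of the configurations of correct features in which

- $\phi_1$ is within $r/8$ of $o_++r\omega'/2$;
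- $\phi_2$ is within $r/4$ of $o_+-r\omega'/2$, and $|\langle\omega,\phi_1-\phi_2\rangle|\le1/R$;
- all the others are within $r/4$ of $o_+-3r\omega/4$.

Then $\mathrm{vol}(\mathcal T)\ge c/R$. On $\mathcal T$, the first two rationales have the largest correct logits, and these differ by at most $1$. Hence
$$G^2\ge Q(1)Q(2)\|\phi_1-\phi_2\|^2\ge c.$$
By (8), $S\ge c/R$. Now (1) gives the first bound.

For a difficulty-based allocation, write $\rho_t=f(\ell/R)$. Applying (8) to the full set of configurations gives $\int_If\le C$. Applying it to $\mathcal T$ and $\mathbf 1_I/f$, and then using Cauchy–Schwarz, gives
$$V_t\ge\frac cR\int_I\frac1f\ge\frac cR\cdot\frac{|I|^2}{\int_If}\ge\frac cR.$$

**(d)** Consider the directions with $\langle u,\omega\rangle\ge0$ for which $\langle u,\omega\rangle\le\kappa$ or $\mu(\omega)\le-\delta\gamma\kappa$. They form a compact set of mixed directions. On this set, (a) and (9) give $|\langle\theta,b\rangle|\le C_\delta m$, which is at most $\delta\gamma Zm$ for large $Z$.

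For the remaining directions with $Z>0$, equation (2) gives
$$\langle\theta,b\rangle\ge R\mu(\omega)m\ge-\delta\gamma\kappa Rm\ge-\delta\gamma Zm.$$
In both cases the claim follows from $\gamma m\le\langle u,b\rangle$. ∎

The next lemma shows that training does not stall at a policy that is wrong on almost every prompt. At such a policy, both the gradient and its variance could be very small.

**Lemma 3 (No collapse).** There are constants $h_0$ and $M$ such that every rule satisfies the following.

(a) Let $h\ge h_0$ and $A\ge2$, and let $\tau$ be the first time that $Z_t\ge Ah$. Then $\tau<\infty$ almost surely, and $\eta\,\mathbb E\sum_{t<\tau}m_t\le CAh$. With probability at least $1-3/A^2$, we have $Z_t>0$ and $R_t>h$ for all $t\ge\tau$.

(b) $\mathbb P(\inf_tZ_t\ge-M)\ge3/4$.

*Proof.* Define
$$U=R^2+\delta Z^2,\qquad W=e^{-\nu Z}+1/U.$$
We choose $\delta,\nu\in(0,1)$ small and then $Z_*>B$ large, so that $\mathbb E_tW_{t+1}\le W_t$ whenever $Z_t\ge Z_*$. In that region $R\ge Z_*$ as well.

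Dropping the index $t$, the increment of $U$ is
$$D=2\eta\big(\langle\theta,g\rangle+\delta Z\langle u,g\rangle\big)+\eta^2\big(\|g\|^2+\delta\langle u,g\rangle^2\big).$$
Lemma 2(d) gives $\mathbb E_tD\ge\eta^2\sigma^2$. Lemma 2(a,c) gives $\mathbb E_t\langle\theta,g\rangle^2\le CR\sigma^2$. Hence
$$\mathbb E_tD^2\le C\eta^2\sigma^2(R+\delta^2R^2),$$
with $C$ independent of $\delta$. We have $U\le2R^2$, and $U+D\ge R^2/2$ for large $R$. For small $\delta$ and large $Z_*$, it follows that
$$\mathbb E_t\Big[\frac1{U+D}-\frac1U\Big]=\frac1{U^2}\,\mathbb E_t\Big[-D+\frac{D^2}{U+D}\Big]\le-\frac{\eta^2\sigma^2}{8R^4}.\tag{10}$$

If $\nu B\le1$, the expected increment of $e^{-\nu Z}$ is at most
$$e^{-\nu Z}\big(-\nu\eta\gamma m+\nu^2\eta^2\sigma^2\big).$$
When $Z\le\kappa R$, Lemma 2(a,b) gives $\sigma^2\le Cm$, so this is nonpositive for small $\nu$. When $Z>\kappa R$, it is at most $\eta^2\sigma^2e^{-\nu\kappa R}$, which (10) absorbs for large $Z_*$. This proves the claim about $W$.

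**(a)** Take $h_0>|Z_0|+Z_*$. By Lemma 1, $Ah+B-Z_{t\wedge\tau}$ is a nonnegative supermartingale, and its expected decrement before $\tau$ is at least $\eta\gamma m_t$. This gives the bound on $\mathbb E\sum_{t<\tau}m_t$.

The supermartingale converges almost surely, so $Z_t$ is bounded on $\{\tau=\infty\}$. On that event, Lemma 2(b) and $R_t\le R_0+Bt$ force $\sum_tm_t=\infty$. Hence $\tau<\infty$ almost surely.

For large $h_0$, we have $W_\tau\le\frac32(Ah)^{-2}$. At the first later time with $Z<Z_*$ or $R\le h$,
$$W\ge\min\{e^{-\nu Z_*},1/(2h^2)\}=1/(2h^2).$$
By optional stopping, such a time exists with probability at most $3/A^2$.

**(b)** Take $h=h_0$ and $A=5$. By (a), $Z_t$ is nonpositive at some time after $\tau$ with probability at most $1/8$. By the maximal inequality for the supermartingale in (a), it falls below $-M$ before $\tau$ with probability at most $(5h_0+B-Z_0)/M$. This is at most $1/8$ for large $M$. ∎

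The last lemma is the form of the perceptron cycling theorem that we need. We include a proof for completeness.

**Lemma 4 (Boundedness of moves within slabs).** Let $\mathcal V$ be a finite subset of the unit ball, and let $L>0$. For a sequence $z_0,\dots,z_T$, put $\mathcal V_t=\{v\in\mathcal V:|\langle v,z_t\rangle|\le L\}$. Suppose that each increment $z_{t+1}-z_t$ lies in the span of $\mathcal V_t$ and has norm at most $L$. Then $\|z_T-z_0\|\le C_{\mathcal V}L$, where $C_{\mathcal V}$ depends only on $\mathcal V$.

*Proof.* Choose $\chi\ge1$ such that $\|z\|\le\chi\max_{v\in\mathcal U}|\langle v,z\rangle|$ for every nonempty $\mathcal U\subseteq\mathcal V$ and every $z$ in its span. Let $\mathcal W$ be the span of $\bigcup_{t<T}\mathcal V_t$, and let $P$ be the orthogonal projection onto it.

We prove the bound $C_jL$ by induction on $j=\dim\mathcal W$, where $C_0=0$ and $C_j=\chi(3+2C_{j-1})$. The case $j=0$ is immediate.

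Let $t_1$ be the first index such that $\mathcal V_0,\dots,\mathcal V_{t_1}$ together span $\mathcal W$. By induction, $\|z_t-z_0\|\le C_{j-1}L$ for $t\le t_1$. Thus $|\langle v,z_0\rangle|\le(1+C_{j-1})L$ on a spanning set, and $\|Pz_0\|\le\chi(1+C_{j-1})L$.

Let $t_2$ be the last index such that $\mathcal V_{t_2},\dots,\mathcal V_{T-1}$ together span $\mathcal W$. By induction, $\|z_T-z_{t+1}\|\le C_{j-1}L$ for $t_2\le t<T$. The same argument, with one extra step, gives $\|Pz_T\|\le\chi(2+C_{j-1})L$.

Since $z_T-z_0=Pz_T-Pz_0$, the bound follows. ∎
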